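# Unravelling ranked delegations on interconnected binary issues

Claude

*Autonomous unpublished manuscript*

**Abstract.** In smart voting, each agent ranks delegations that are functions of other agents' votes, and an unravelling procedure chooses among them so as to avoid cycles. We ask whether unravelling issue by issue can make an agent's votes violate a logical constraint that every preference level of every ballot preserves. On binary issues, we prove that the two deterministic greedy procedures of Colley, Grandi and Novaro never do so, whatever the constraint. The same holds for their two randomised procedures once the random choices are synchronised across issues. We then classify all constraints on binary issues, for ballots that use the same delegations on every issue. For two explicit classes, rationality is compatible with optimal unravelling. For every other constraint, a procedure that keeps the agents rational, and uses their first preferences whenever these are consistent, cannot asymptotically beat the trivial approximation ratio for the sum of ranks. For these constraints, MinSum and MinMax fail under every tie-breaking rule. With abstention as a third alternative, no such procedure exists even for a single implication.

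## 1 Introduction

Delegative voting lets an agent rely on others for questions she has not studied. The *smart voting* model of Colley, Grandi and Novaro [8] gives her considerable freedom in doing so. She may ask to follow the majority of three friends, name a different group in case this creates a cycle, and supply a backup vote as a last resort. An *unravelling procedure* then chooses one entry from each ballot. Six procedures are proposed in [8]. Two of them, MinSum and MinMax, optimise the preference levels used. The other four are greedy, and are motivated by the intractability of the first two.

The questions put to an electorate are often connected: one proposal implies another, or several projects compete for a budget. An agent who follows different people on different issues may then end up with contradictory votes [6]. She can try to protect herself by submitting only delegations that turn rational opinions into a rational opinion. For instance, the majority of an odd group respects any implication that all its members respect. If every agent takes this precaution and nobody's delegations lead back to her, then everybody is rational.

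We ask whether the precaution still works when there are cycles: *can the unravelling itself make an agent irrational?*

The danger comes from a feature specific to smart voting. A delegation is evaluated as soon as the known votes force its value. A majority of three may thus be settled by two friends on one issue, and be caught in a cycle through the third friend on another. Even an agent who submits the same delegations everywhere may receive her first preference on some issues and her backup vote on others. Such a mixture of two rational opinions need not be rational.

### 1.1 Our contribution

Section 2 recalls the model. We call a profile *coherent* for a constraint if each preference level of each agent preserves that constraint.

Section 3 contains our main result (Theorem 1). On binary issues, the deterministic greedy procedures return rational opinions for every constraint and every coherent profile, without being told the constraint. The delegations need not be monotone and may differ between issues. The randomised procedures have the same property under a synchronisation that leaves their distribution on each issue unchanged.

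We draw two consequences for a single binary issue. First, the deterministic greedy outcomes are given by fixed, cycle-free compositions of the agents' delegation functions (Theorem 2). Second, when delegations are monotone, all four greedy procedures satisfy cast-participation, understood for the randomised ones in terms of winning probabilities (Corollary 1).

In Section 4 we turn to optimal unravellings, for profiles with the same delegations on all binary issues. We determine exactly the constraints for which MinSum and MinMax can be made rational by tie-breaking. For every other constraint, any rational procedure that uses first preferences whenever they are consistent must sometimes give almost every agent her last preference, although moving one agent to her second would have resolved all cycles on that issue (Theorem 3). This bound needs no complexity assumption. Finally, we show that Theorem 1 does not extend to issues with three alternatives (Theorem 4).

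### 1.2 Related work

**Ranked delegations.** Kotsialou and Riley [13] and Brill et al. [4] study ranked delegations to single agents. For smart ballots, Tyrovolas, Constantinescu and Elkind [16] give complexity dichotomies for MinSum and MinMax over monotone languages. They also prove a form of cast-participation for MinSum with single-agent delegations. For greedy procedures, cast-participation is proved in [8, Theorem 5] for the two deterministic ones, again with single-agent delegations, but with abstentions allowed.

**Delegations on interconnected issues.** Christoff and Grossi [6] discuss how delegating issue by issue endangers individual rationality, and Brill and Talmon [5] study the problem for rankings. Interconnected issues are named as a direction for future work in [8]. Colley and Grandi [7] subsequently showed that restoring consistency by minimal changes is NP-complete, and proposed algorithms based on priorities over the issues. In these works the conflict originates in the submitted delegations. To our knowledge, conflicts caused by the unravelling procedure alone have not been considered.

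**Aggregation under constraints.** Which aggregation functions preserve which constraints is a central question of binary aggregation; see Dokow and Holzman [10], and Grandi and Endriss [12], whose term *lifting* we adopt. Their results tell an agent which delegations she can use in a coherent profile.

**Combinatorial tools.** Marica and Schönheim [14] proved that $q$ distinct sets have at least $q$ distinct differences. Daykin and Lovász [9] extended this to every non-constant Boolean operation, and Ahlswede and Daykin [1] generalised it further. Our Lemma 1 is a form of this inequality, for which we claim no novelty. Our definition of safe partial opinions borrows Mandel's description of the covectors of an oriented matroid in terms of its topes [3]. The proof of Theorem 2 uses the classical correspondence between operations and the relations they preserve [11].

## 2 Smart voting

### 2.1 Smart ballots

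Let $\mathcal N$ be a set of $n$ agents, and consider first one binary issue. We use the valid ballots of the language Bool of [8].

**Definition 1 (Smart ballot).** A ballot of *length* $k_a$ for agent $a$ is a list $F_a^1>\dots>F_a^{k_a}$ of distinct functions $\{0,1\}^{\mathcal N}\to\{0,1\}$, none of which depends on the vote of $a$. The last function is constant, and is her *backup vote*. The others are non-constant, and are her *delegations*.

An agent with $k_a=1$ votes directly. A *profile* consists of one ballot per agent. For $h>k_a$ we put $F_a^h=F_a^{k_a}$.

The symbol $\Delta$ stands for a vote that is not yet known. For $Y\in\{0,1,\Delta\}^{\mathcal N}$, we write $\widehat F(Y)=v$ if $F$ takes the value $v$ on every completion of $Y$, and call $v$ the *necessary winner*. If there is no such value, then $\widehat F(Y)=\Delta$. When delegations are written as the disjunction of all their prime implicants (complete DNF), $\widehat F(Y)$ can be computed in polynomial time [8, Proposition 2].

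### 2.2 Unravelling procedures

**Definition 2 (Consistent certificate).** A *certificate* $\mathbf c$ assigns a level $1\le c_a\le k_a$ to each agent. It is *consistent* if the agents can be ordered so that, starting from $Y=(\Delta,\dots,\Delta)$ and setting $Y_a:=\widehat{F_a^{c_a}}(Y)$ for each agent in turn, everybody receives a vote in $\{0,1\}$.

The resulting votes do not depend on the order [8, Proposition 1]. Among the consistent certificates, **MinSum** selects those minimising the *rank* $\sum_a c_a$, and **MinMax** those minimising $\max_a c_a$.

The greedy procedures **U**, **DU**, **RU** and **DRU** are given by Algorithms 1–5 of [8]. It is convenient to restate them in terms of *stages* and *offers*.

- For **U** and **RU** the stages are $1<2<\cdots$. Given the current votes $Y$, the offer to $a$ at stage $h$ is $\widehat{F_a^h}(Y)$.
- For **DU** and **DRU**, which give priority to direct votes, the stages are $1^-<1<2^-<2<\cdots$. The offer at the additional stage $h^-$ is $\widehat{F_a^h}(\Delta,\dots,\Delta)$. It differs from $\Delta$ exactly when $F_a^h$ is constant.

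Agent $a$ is *ready* at a stage if $Y_a=\Delta$ and her offer is not $\Delta$. Each step finds the earliest stage at which somebody is ready. Then **U** and **DU** give all ready agents their offers simultaneously, while **RU** and **DRU** do so for one ready agent drawn uniformly at random. Steps are repeated until everybody has a vote. An agent without a vote is always ready at stage $k_a$, so she never uses a level beyond $k_a$.

### 2.3 Interconnected issues

Now let $\mathcal I$ be a set of $m$ binary issues. An *opinion* is an element of $\{0,1\}^{\mathcal I}$. A *constraint* is a non-empty set $R$ of opinions, whose members are called *rational*.

A tuple $\mathbf F=(F_i)_{i\in\mathcal I}$ of $n$-ary Boolean functions acts on opinions issue by issue:
$$\mathbf F(r^1,\dots,r^n)_i=F_i(r^1_i,\dots,r^n_i).$$
It *preserves* $R$ if $\mathbf F(R^n)\subseteq R$. A single Boolean function, of any arity, is a *polymorphism* of $R$ if using it on every issue preserves $R$.

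A *multi-issue profile* consists of one profile per issue. The $h$-th *level* of agent $a$ is the tuple $\mathbf F_a^h=(F_{ai}^h)_{i\in\mathcal I}$ of her $h$-th entries.

**Definition 3 (Coherence and lifting).** A multi-issue profile is *$R$-coherent* if $\mathbf F_a^h$ preserves $R$ for every $a\in\mathcal N$ and $h\ge1$. A procedure *lifts* $R$ if it gives every agent a rational opinion on every $R$-coherent profile.

Coherence asks that each level be usable on its own. A level that fails to preserve $R$ already gives an irrational opinion when it is ranked first and the other agents vote directly for suitable rational opinions.

A multi-issue profile is *uniform* if each agent submits the same list of delegations on all issues. Such a profile is $R$-coherent exactly when all delegations are polymorphisms of $R$ and each agent's backup votes form a rational opinion.

**Example 1.** If $R$ is defined by clauses of at most two literals, then the majority of any odd group is a polymorphism. Suppose instead that $R$ forbids certain sets of at most $q$ projects from being funded together. Then the rule "accept a project if more than a fraction $1-1/q$ of my group accepts it" is a polymorphism: if it accepted a forbidden set, so would some member of the group.

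**Example 2.** Let $R=\{00,01,11\}$, so that the first issue implies the second. Agents $b$ and $c$ vote directly for $01$ and $11$. The other two ballots are
$$a:\ \mathrm{Maj}(b,c,d)>00,\qquad d:\ a>11.$$
On the first issue $b$ and $c$ disagree, so $a$ and $d$ are in a cycle and **U** gives both their backup votes. On the second issue the majority has necessary winner $1$.

Agent $a$ ends with $01$. This is neither her backup opinion $00$ nor the majority $11$ of her delegates' final opinions. The opposite mixture $10$ is irrational, and it also arises from consistent certificates: use only the backup of $d$ on the first issue, and only that of $a$ on the second.

## 3 Rationality of greedy unravellings

### 3.1 Safe partial opinions

We look for a property of partial opinions that survives every greedy step. For $u,v\in\{0,1,\Delta\}^{\mathcal I}$, let $u\circ v$ be obtained by filling the gaps of $u$ from $v$:
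$$(u\circ v)_i=\begin{cases}u_i&\text{if }u_i\ne\Delta,\\ v_i&\text{otherwise.}\end{cases}$$
This operation is associative.

**Definition 4 (Safe partial opinion).** A vector $u\in\{0,1,\Delta\}^{\mathcal I}$ is *safe* for $R$ if $u\circ r\in R$ for every $r\in R$.

We will use three immediate facts.

- **(S1)** The vector $(\Delta,\dots,\Delta)$ is safe.
- **(S2)** If $u$ and $v$ are safe, so is $u\circ v$, because $(u\circ v)\circ r=u\circ(v\circ r)$.
- **(S3)** A safe vector with no entry $\Delta$ belongs to $R$.

The main step is to show that taking necessary winners also preserves safety. This rests on the Daykin–Lovász inequality, which we need with a different function in each coordinate. We include a proof for completeness.

**Lemma 1.** *Let $J$ be a finite set and let $\mathbf G=(G_i)_{i\in J}$ be a tuple of non-constant $n$-ary Boolean functions. Then $|\mathbf G(Q^n)|\ge|Q|$ for every $Q\subseteq\{0,1\}^J$.*

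*Proof.* We use induction on $|J|$, the case $J=\emptyset$ being trivial. Fix $j\in J$, and let $\mathbf G'$ be $\mathbf G$ without its $j$-th function. For $S\subseteq\{0,1\}^J$, let $S_{\exists}$ be the set of vectors on $J\setminus\{j\}$ with at least one extension in $S$, and $S_{\forall}$ the set of those with both extensions in $S$. Then $|S|=|S_\exists|+|S_\forall|$.

Put $H=\mathbf G(Q^n)$. Clearly $H_\exists=\mathbf G'(Q_\exists^n)$. Moreover, $H_\forall\supseteq\mathbf G'(Q_\forall^n)$: any $n$ vectors of $Q_\forall$ can be extended within $Q$ by arbitrary values in coordinate $j$, and $G_j$ takes both values. By induction,
$$|H|=|H_\exists|+|H_\forall|\ge|Q_\exists|+|Q_\forall|=|Q|.\qquad\square$$

For a tuple $\mathbf F$ and partial opinions $X=(X_a)_{a\in\mathcal N}$, let $\widehat{\mathbf F}(X)$ be the partial opinion obtained by applying $\widehat{F_i}$ on each issue $i$.

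**Lemma 2.** *If $\mathbf F$ preserves $R$ and every $X_a$ is safe, then $\widehat{\mathbf F}(X)$ is safe.*

*Proof.* Let $w=\widehat{\mathbf F}(X)$ and $J=\{i\mid w_i=\Delta\}$. Define
$$\mathbf G(r^1,\dots,r^n)=\mathbf F(X_1\circ r^1,\dots,X_n\circ r^n).$$
Since each $X_a$ is safe and $\mathbf F$ preserves $R$, the map $\mathbf G$ preserves $R$. It acts issue by issue, and $G_i$ is $F_i$ with the known votes on issue $i$ substituted. By the definition of necessary winners, $G_i$ is the constant $w_i$ for $i\notin J$, and is non-constant for $i\in J$.

Let $Q$ be the projection of $R$ onto $J$. The tuple $(G_i)_{i\in J}$ maps $Q^n$ into $Q$. By Lemma 1 its image has at least $|Q|$ elements, so it maps $Q^n$ *onto* $Q$.

Take any $r\in R$. By surjectivity there are $r^1,\dots,r^n\in R$ such that $\mathbf G(r^1,\dots,r^n)$ agrees with $r$ on $J$. Outside $J$ it agrees with $w$. Hence $w\circ r=\mathbf G(r^1,\dots,r^n)\in R$. $\square$

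### 3.2 Lifting every constraint

Runs on different issues may reach different stages at different times. To compare them, we interleave them as follows.

**Algorithm 1 (Synchronised run of a greedy procedure).** Start with $X_a=(\Delta,\dots,\Delta)$ for all agents. While some entry equals $\Delta$:

1. Find the earliest stage at which some agent is ready on some issue. Let $A$ be the set of agents who are ready at this stage on at least one issue.
2. For **RU** and **DRU**, replace $A$ by one of its members, drawn uniformly at random.
3. For each $a\in A$, let $O_a$ be the vector of her offers at this stage on all issues. Simultaneously set $X_a:=X_a\circ O_a$ for all $a\in A$.

Each iteration fills at least one entry, so there are at most $nm$ iterations. For ballots in complete DNF, the algorithm therefore runs in polynomial time.

**Lemma 3.** *On each issue, the synchronised run of* **U** *or* **DU** *returns the outcome of that procedure on that issue alone. The synchronised run of* **RU** *or* **DRU** *returns an outcome with the same distribution as that procedure on that issue alone.*

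*Proof.* Fix an issue $i$ and a history after which some vote on $i$ is missing. Let $\tau$ be the earliest stage at which an agent is ready on $i$, and let $P$ be the set of agents ready on $i$ at $\tau$. Neither these nor the offers on $i$ change until the votes on $i$ change. Until then, every iteration uses a stage $\tau'\le\tau$.

If $\tau'<\tau$, nobody is ready on $i$ at $\tau'$, so the iteration leaves $i$ unchanged. If $\tau'=\tau$, then $P\subseteq A$ in line 1. In the deterministic case, exactly the agents of $P$ receive their offers on $i$, which is one step of the single-issue procedure.

In the randomised case, an iteration with $\tau'=\tau$ changes $i$ exactly when the agent drawn belongs to $P$. In each such iteration, given the past, all members of $P$ are equally likely to be drawn. The run terminates, so $i$ eventually changes. Summing over the iteration at which this happens, the agent who receives her offer is uniform on $P$. This is again one step of the single-issue procedure. $\square$

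**Theorem 1.** *Let $R$ be any constraint on binary issues, and consider an $R$-coherent profile.*

1. *Running* **U** *separately on each issue gives every agent a rational opinion. The same holds for* **DU**.
2. *Every synchronised run of* **RU** *or* **DRU** *gives every agent a rational opinion.*

*Proof.* By Lemma 3 it suffices to consider synchronised runs. We show that every $X_a$ is safe throughout. Initially this is (S1).

Suppose it holds before an iteration. The vector $O_a$ equals $\widehat{\mathbf F_a^h}(X)$ at stage $h$. At stage $h^-$ it equals $\widehat{\mathbf F_a^h}$ applied to vectors consisting only of $\Delta$. In both cases the arguments are safe, and $\mathbf F_a^h$ preserves $R$ by coherence. Thus $O_a$ is safe by Lemma 2, and $X_a\circ O_a$ is safe by (S2).

At termination, (S3) gives $X_a\in R$ for every agent. $\square$

**Remark 1.** The random choices cannot be made independently across issues. Take $R=\{00,11\}$ and the ballots $a: b>00$ and $b: a>11$. Independent runs of **RU** or **DRU** make both agents irrational with probability $1/2$.

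### 3.3 Eliminating cycles

Theorem 1 also has consequences for a single issue, since different profiles can be regarded as different issues.

Fix $\mathcal N$ and a bound $\ell$ on the length of ballots. *Expressions* are defined inductively. For every agent $a$, the symbol $v_a$ is an expression. If $t_1,\dots,t_n$ are expressions and $h<\ell$, then so is $f_a^h(t_1,\dots,t_n)$. The value $t[B]$ of an expression on a single-issue profile $B$ is obtained by reading $v_a$ as the backup vote of $a$, and $f_a^h$ as $F_a^h$.

An expression only applies ballot entries to votes that are already complete. It has no instruction for detecting a cycle or testing for a necessary winner.

**Theorem 2.** *Let $\mathcal U$ map the profiles on one binary issue, with ballots of length at most $\ell$, to $\{0,1\}^{\mathcal N}$. The following are equivalent.*

1. *Applied issue by issue to such profiles, $\mathcal U$ lifts every constraint on every finite set of binary issues.*
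2. *There are expressions $(t_a)_{a\in\mathcal N}$ such that $\mathcal U(B)_a=t_a[B]$ for all $B$ and $a$.*

*In particular,* **U** *and* **DU** *have this form. Each of* **RU** *and* **DRU** *is a lottery over maps of this form, with probabilities independent of the profile.*

*Proof.* Assume (2), and take an $R$-coherent profile $(B_i)_{i\in\mathcal I}$. By induction on $t$, the opinion $(t[B_i])_{i\in\mathcal I}$ lies in $R$ for every expression $t$. This gives (1).

Assume (1). There are finitely many profiles $B$, so we may take them as the set of issues. Let
$$R=\{(t[B])_B\mid t\text{ is an expression}\},$$
and consider the multi-issue profile whose profile on issue $B$ is $B$ itself. For $h<\ell$, level $h$ of agent $a$ sends the opinions defined by $t_1,\dots,t_n$ to the opinion defined by $f_a^h(t_1,\dots,t_n)$. Her later levels are constant, with value the opinion defined by $v_a$. The profile is therefore $R$-coherent. By (1), $(\mathcal U(B)_a)_B\in R$ for every $a$, which is (2).

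The claim for **U** and **DU** follows from Theorem 1. Finally, perform a synchronised run of **RU** or **DRU** on this same multi-issue profile. By Theorem 1, its result is given by a random tuple of expressions. By Lemma 3, their values on each $B$ have the required distribution. $\square$

For example, if all delegations are majorities of three, then each agent's vote under **U** is an iterated majority of the direct and backup votes. We make no claim that the expressions are short.

### 3.4 Participation

Cast-participation [13, 8] requires that an agent who favours an alternative can do no better than vote for it directly. It fails for **RU** and **DRU** if arbitrary pairs of runs are compared, as noted in [8]. Comparing probabilities gives a positive result.

**Corollary 1.** *Let $B$ be a profile on one binary issue in which all delegations are monotone and agent $a$ votes directly for $v$. Let $B'$ be obtained by giving $a$ any other ballot. For each of the four greedy procedures and every monotone voting rule $g:\{0,1\}^{\mathcal N}\to\{0,1\}$, alternative $v$ is at least as likely to win under $B$ as under $B'$.*

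*Proof.* Let $v=1$. Place $B'$ on a first issue and $B$ on a second, and take $R=\{00,01,11\}$. The levels of $a$ preserve $R$ because their second function is the constant $1$. Every other level uses one monotone function on both issues, and so preserves $R$ as well.

By Theorem 1, the synchronised run gives each agent a vote under $B$ that is at least her vote under $B'$. The claim follows from the monotonicity of $g$ and Lemma 3. For $v=0$, exchange the two issues. $\square$

## 4 Comparing greedy and optimal unravellings

We now ask whether rationality can be combined with a good rank. We allow a procedure to know the constraint and to inspect all issues together.

**Definition 5 (Faithful procedure).** A procedure is *faithful* if it selects a consistent certificate on each issue, and selects $(1,\dots,1)$ on every issue where this certificate is consistent.

MinSum and MinMax are faithful under any tie-breaking. So are the greedy procedures. Indeed, given an order witnessing the consistency of $(1,\dots,1)$, the first agent in that order who lacks a vote is always ready at stage $1$.

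### 4.1 Constraints compatible with optimality

A Boolean function is *affine* if it is the sum modulo 2 of some of its arguments and a constant.

**Definition 6 (Exceptional constraint).** A constraint $R$ is *exceptional* if

- (a) all its polymorphisms are affine, or
- (b) it is the set of models of a conjunction of literals and of equivalences between two literals.

Under (a), no delegation in a uniform coherent profile can be evaluated early. Under (b), the issues are independent apart from fixed, repeated and negated ones. A single implication is not exceptional, and neither is the constraint that at most one of two projects be funded.

**Proposition 1.** *If $R$ is exceptional, then on every uniform $R$-coherent profile one can choose a MinSum certificate for each issue so that all agents are rational. The same holds for MinMax.*

*Proof.* Suppose (a) holds. An affine function has a necessary winner exactly when all the arguments on which it depends are known. All issues therefore have the same consistent certificates, with the same witnessing orders. Use one optimal certificate on all of them. Along a witnessing order, each agent receives either her backup opinion or a polymorphism applied to earlier opinions. By induction she is rational.

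Suppose (b) holds. If an issue has the same value $v$ throughout $R$, then all backup votes on it equal $v$, and every polymorphism satisfies $f(v,\dots,v)=v$. Every consistent certificate then gives $v$ to all agents.

Call two of the remaining issues *linked* if they are equal throughout $R$ or opposite throughout $R$. This is an equivalence relation. Equal issues have identical profiles. For opposite issues, $R$ projects onto $\{01,10\}$. The backup votes on them are thus complementary, and every polymorphism commutes with complementation. Hence they have the same consistent certificates, with complementary outcomes.

Choosing one optimal certificate for each class of linked issues now satisfies all the literals and equivalences that define $R$. $\square$

### 4.2 The price of rationality

For the converse we use two classical results.

- **Post [15].** A set of Boolean functions that contains the projections, is closed under composition and contains a non-affine function also contains $\vee$, $\wedge$ or the ternary majority $\mathrm{Maj}$. This applies to the polymorphisms of any constraint.
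- **Baker and Pixley [2].** If $\mathrm{Maj}$ is a polymorphism of $R$, then $R$ contains every vector whose projections onto at most two coordinates lie in the corresponding projections of $R$.

Let $\delta$ be the *discriminator*: $\delta(x,y,z)=z$ if $x=y$, and $\delta(x,y,z)=x$ otherwise. It differs from its first argument exactly on the inputs $001$ and $110$.

**Lemma 4.** *If $\delta$ is a polymorphism of $R$, then $R$ satisfies condition (b).*

*Proof.* We have $\mathrm{Maj}(x,y,z)=\delta(x,\delta(x,y,z),z)$. Thus $R$ is determined by its projections onto at most two issues, each of which is closed under $\delta$.

Suppose that a projection consists of three points $u,v,w$ of $\{0,1\}^2$, where $v$ is adjacent to the other two. Then $\delta(u,v,w)$ differs from $v$ in both coordinates, so it is the missing fourth point, a contradiction. Every other non-empty subset of $\{0,1\}$ or $\{0,1\}^2$ is defined by literals and equivalences. $\square$

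**Theorem 3.** *Let $R$ be a non-exceptional constraint on binary issues. Consider a faithful procedure that gives all agents rational opinions on every uniform $R$-coherent profile. For all $\ell\ge2$ and $n\ge\ell+4$, there is such a profile, with $n$ agents and ballots of length at most $\ell$, and an issue on which*

1. *the procedure assigns level $\ell$ to at least $n-\ell-3$ agents, while*
2. *some consistent certificate assigns level $2$ to one agent and level $1$ to all others.*

*Proof.* Fix $\ell$ and $n$, and suppose that there is no such profile and issue. We show that $\delta$ is a polymorphism of $R$, which by Lemma 4 is a contradiction.

*The profiles.* Let $r,s,t\in R$. Agent $x$ votes directly for $r$, agents $y_1,\dots,y_{\ell-1}$ for $s$, and agent $z$ for $t$. Agent $p$ has the ballot $x>t$. The remaining agents form a set $K$ of size $n-\ell-2\ge2$.

Each $k\in K$ has $\ell-1$ delegations followed by a backup opinion. We use three types of profile, in which $K_k=K\setminus\{k\}$.

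| Type | Delegation of $k$ at level $h<\ell$ | Backup of $k$ |
|---|---|---|
| I | $p\vee y_h\vee\bigvee_{j\in K_k}j$ | $r$ |
| II | $(p\oplus y_h)\vee\bigvee_{j\in K_k}j$ | $t$ |
| III | $z$ if some agent of $\{p,y_h\}\cup K_k$ agrees with $z$, and $\neg z$ otherwise | $r$ |

The delegations of $k$ are distinct, since they depend on different agents $y_h$. We use type II only when no issue has $r_is_it_i=001$.

On an issue $i$, call a value $v$ *releasing* if these delegations have a necessary winner when $p=v$, $y_h=s_i$, $z=t_i$ and no vote in $K$ is known. Call $i$ *critical* if $r_i$ is not releasing and $r_i\ne t_i$. Inspection gives:

| Type | $v$ is releasing when | Values of $r_is_it_i$ on critical issues |
|---|---|---|
| I | $v=1$ or $s_i=1$ | $001$ |
| II | $v\ne s_i$ | $110$ |
| III | $v=t_i$ or $s_i=t_i$ | $001$, $110$ |

*Claim.* If the delegations of the chosen type are polymorphisms of $R$, then the opinion obtained from $r$ by flipping the critical issues belongs to $R$.

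The profile is then uniform and coherent, so it suffices to show that $p$ receives this opinion.

Consider first an issue that is not critical. If $r_i=t_i$, both levels of $p$ give $r_i$. If $r_i$ is releasing, then $(1,\dots,1)$ is consistent, and faithfulness gives $p$ the vote $r_i$.

Now consider a critical issue. Here $t_i$ is releasing, so the certificate that moves only $p$ to level $2$ is consistent. Thus (2) holds. Let $b$ be the common backup vote of $K$ on this issue. In each type, substituting $p=r_i$, $y_h=s_i$ and $z=t_i$ in a delegation of $k$ leaves a function that equals $b$ if all of $K_k$ vote $b$, and $1-b$ otherwise.

Suppose that the procedure gives $p$ level $1$, and go through $K$ in an order witnessing consistency. Let $k$ be any member but the last, and assume inductively that the earlier members voted $b$. Some vote in $K_k$ is still unknown, so no delegation of $k$ has a necessary winner. She must use level $\ell$, and she also votes $b$.

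Hence at least $|K|-1=n-\ell-3$ agents use level $\ell$, and (1) holds as well, contrary to our assumption. So $p$ uses level $2$ and votes $t_i=1-r_i$. This proves the claim.

*Obtaining the discriminator.* Since $R$ is not exceptional, Post's theorem shows that $\mathrm{Maj}$, $\vee$ or $\wedge$ is a polymorphism.

Suppose that $\mathrm{Maj}$ is one. The delegations of type III are obtained by iterating $(u,w)\mapsto\mathrm{Maj}(u,w,z)$, so they are polymorphisms. The claim gives $\delta(r,s,t)\in R$ for all $r,s,t\in R$.

Suppose that $\vee$ is one. The claim for type I shows that
$$e(x,y,z)=x\vee(\neg y\wedge z)$$
is a polymorphism, since $e$ differs from its first argument exactly on $001$. As
$$e(e(w,y,p),p,y)=w\vee(p\oplus y),$$
the delegations of type II are polymorphisms too. Given $r,s,t\in R$, let $r'=e(r,s,t)\in R$. Passing from $(r,s,t)$ to $(r',s,t)$ replaces each pattern $001$ by $101$ and changes nothing else. We may therefore apply the claim for type II to $(r',s,t)$. It yields $\delta(r',s,t)\in R$, and $\delta(r',s,t)=\delta(r,s,t)$.

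The case of $\wedge$ follows by exchanging $0$ and $1$ throughout, which leaves $\delta$ unchanged. $\square$

Proposition 1 and Theorem 3 together settle the case of the optimal procedures.

**Corollary 2.** *Let $R$ be a constraint on binary issues. Ties in MinSum can be broken so that all agents are rational on every uniform $R$-coherent profile if and only if $R$ is exceptional. The same holds for MinMax.*

*Proof.* One direction is Proposition 1. For the other, apply Theorem 3 with $\ell=3$ and $n=7$. The selected certificate has rank at least $9$ and maximum $3$, whereas another consistent certificate has rank $8$ and maximum $2$. $\square$

**Remark 2.** With ballots of length at most $\ell$, every consistent certificate has rank within a factor $\ell$ of the optimum. In Theorem 3 the ratio is at least $\ell(n-\ell-3)/(n+1)$, which tends to $\ell$ as $n$ grows. For a non-exceptional constraint, a faithful rational procedure thus cannot asymptotically improve on the trivial guarantee, however much computation it uses.

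### 4.3 Abstentions

The model of [8] also allows the alternatives $\{0,*,1\}$, where $*$ is an abstention. The definitions of coherence and faithfulness carry over unchanged. The majority rule of [8] returns an alternative with more than half of the votes if there is one, and $*$ otherwise. On three votes it is the median for the order $0<*<1$. It therefore preserves
$$R_{\le}=\{(u,v)\in\{0,*,1\}^2\mid u\le v\}.$$
This constraint expresses an implication: whoever accepts the first issue accepts the second, and whoever rejects the second rejects the first.

**Theorem 4.** *With alternatives $\{0,*,1\}$, no faithful procedure lifts $R_\le$. This holds already for uniform profiles of four agents whose delegations are single agents or majorities of three.*

*Proof.* Let $b$ and $c$ vote directly for $(0,*)$ and $(*,*)$, and let
$$a:\ \mathrm{Maj}(b,c,d)>(1,1),\qquad d:\ a>(1,1).$$
This profile is uniform and $R_\le$-coherent.

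On the second issue, the majority has necessary winner $*$. So $(1,\dots,1)$ is consistent, and by faithfulness both $a$ and $d$ abstain.

On the first issue, $\mathrm{Maj}(0,*,d)$ depends on $d$. In any consistent certificate, whichever of $a$ and $d$ is resolved first must use her backup vote $1$. Her opinion is $(1,*)\notin R_\le$. $\square$

**Remark 3.** Encode $0$, $*$ and $1$ as $00$, $01$ and $11$. Single-agent delegations and majorities of three then act on each bit separately. For coherent profiles with these delegations, Theorem 1 shows that running **U** or **DU** bit by bit gives rational opinions. This avoids Theorem 4 because an agent may use different levels on the two bits of one issue, so the result need not have a single certificate per issue.

## 5 Conclusion

We studied whether resolving delegation cycles preserves the logical constraints that the ballots themselves preserve. On binary issues, all four greedy procedures do so for every constraint, provided that random choices are synchronised (Theorem 1). MinSum and MinMax fail for every non-exceptional constraint, even on uniform profiles and with the most favourable tie-breaking (Corollary 2). For those constraints, every faithful rational procedure has asymptotically the worst possible approximation ratio for the rank (Theorem 3). When binary issues are connected, there is therefore a reason to prefer greedy unravelling even if optimal certificates can be computed.

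**Future work.** Corollary 2 classifies constraints for uniform profiles, and we do not know which exceptional constraints remain compatible with MinSum when delegations vary across issues. It is also open whether a procedure can lift every constraint on binary issues while always returning Pareto optimal certificates. Finally, Theorem 4 invites a classification of the delegation languages for which greedy unravelling remains rational on larger domains.
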